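# Why SP? The Smallest Smooth Message-Passing Rule Invariant Under Variable Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what singles out survey propagation (SP) among message-passing algorithms. We consider nontrivial rules defined for all constraints on all finite alphabets. Their messages fill a compact connected Euclidean region, their updates are continuously differentiable at constraints that cannot produce a contradiction, and they report contradictions on closed sets of inputs. Suppose that such a rule is unaffected by eliminating an auxiliary variable shared by two constraints. We show that it needs at least $2^q-2$ real parameters per message on an alphabet of size $q$. If it meets this bound for one size $Q\ge3$, then on all smaller alphabets it is SP, up to a continuous relabeling of messages. If invariance is required only for auxiliary variables determined by the remaining ones, the bound becomes $q-1$, and the only rule meeting it for all $q$ is belief propagation (BP).

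## I. INTRODUCTION

Survey propagation (SP) was introduced for random $k$-SAT [1] and soon extended to general constraint-satisfaction problems (CSPs) [2]. Tu, Mao and Zhao [3] recast it as *probabilistic token passing* (PTP). A token is a nonempty subset of an alphabet, and a message is the law of a random token. Each vertex treats its incoming tokens as independent and conditions its outgoing token on being nonempty.

Most attempts to explain SP compare it with belief propagation (BP) [4]. For $k$-SAT, SP is obtained from BP on a larger Markov random field [5], [6]. The extension of that field to other CSPs requires extra operations and conditions [3]. Auxiliary models built on fixed points of message passing give another route [7], [8]. The authors of [3] point to the passage from an alphabet to its power set as a key feature, and they end by asking what SP is. None of these constructions says whether that feature is forced on us.

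Our starting point is a property of PTP. Split the clause $x_1\vee x_2\vee x_3\vee x_4$ into $(x_1\vee x_2\vee z)\wedge(\bar z\vee x_3\vee x_4)$. The PTP message to $x_4$ does not change. The BP message does: with uniform inputs, its odds move from $7:8$ to $5:7$, because BP counts the values of $z$. The max-product algorithm is insensitive to the split and has short messages, but it is not differentiable. How small can a differentiable rule with this invariance be, and what are the smallest ones?

We answer both questions for rules satisfying the regularity conditions (R1)–(R3) of Section II. An invariant rule needs $2^q-2$ parameters on $q$ letters, which is exactly the number that PTP uses. A rule attaining this number for one size $Q\ge3$ is PTP on all alphabets with fewer than $Q$ letters. For example, an invariant rule that uses six parameters on three letters runs SP on every $k$-SAT instance. We do not assume that messages are distributions or set functions, or that updates are multilinear. The power set, independence, nonnegativity and conditioning are all conclusions. Weakening the invariance yields BP in the same way.

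To our knowledge, SP has not been characterized before. The closest results concern Dempster's rule [9], which is the PTP update at a variable vertex. Its axiomatizations [10]–[12] take belief functions as given. The derivations of belief functions in [13] and of probability in [14] start from a real number attached to each proposition. The axioms of [15] permit local computation without selecting a calculus, and [16] applies reformulation invariance to inference on measures.

Several of our tools have precedents. Minimizing the number of parameters is borrowed from Hardy's reconstruction of quantum theory [17]. Obtaining linear coordinates from a smooth scaling action is an idea of Grabowski and Rotkiewicz [18]. Lemma 4 is a differentiable variant of classical results on interval semigroups [19]. The rank argument for Theorem 1 is akin to arguments about linear representations of finite relations [20]. We prove the versions that we need.

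Section II defines rules and invariance, and Section III proves the lower bound. Section IV reduces a smallest rule to SP, Section V treats BP, and Section VI concludes.

## II. CONSTRAINTS AND MESSAGE-PASSING RULES

An *alphabet* is a nonempty finite set. We write $B=\{0,1\}$, $\{\bullet\}$ for a one-letter alphabet, and $X^+=X\cup\{o\}$ with $o$ a new letter. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

A *constraint* $\Gamma:X_1\times\dots\times X_k\to Y$, with $k\ge0$, is a subset of $X_1\times\dots\times X_k\times Y$ whose last coordinate is regarded as the output. Let $\Gamma(x)$ be the set of outputs allowed with input $x$. For tokens $t_i\subseteq X_i$, put

$$\Gamma(t_1,\dots,t_k)=\bigcup_{x\in t_1\times\dots\times t_k}\Gamma(x).$$

We call $\Gamma$ *total* if $\Gamma(x)$ is never empty. A constraint with $k=0$ is a subset of $Y$. Every directed edge of a factor graph defines a constraint: the local constraint at a function vertex, and equality at a variable vertex.

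If $\Delta$ has output alphabet $X_i$, we obtain $\Gamma\circ_i\Delta$ by identifying that output with the $i$-th input of $\Gamma$ and quantifying it existentially. The inputs of $\Delta$ are new variables, and we omit $i$ when $k=1$. This elimination is *unambiguous* if no assignment to the remaining variables, including the output, has two witnesses. It is unambiguous, for instance, whenever $\Delta$ is a function.

A *rule* assigns a message space $M(X)\subseteq\mathbb R^{n(X)}$ to each alphabet, and an update

$$U_\Gamma:M(X_1)\times\dots\times M(X_k)\to M(Y)\cup\{\bot\}$$

to each constraint. The symbol $\bot$ reports a contradiction, and any input $\bot$ gives output $\bot$. We require the following.

- **(R1)** $M(X)$ is compact, connected and the closure of its interior. It is a single point if $|X|=1$, and $M(B)$ has more than one point.
- **(R2)** The identity constraint passes its message unchanged. Reordering the inputs of $\Gamma$ reorders the arguments of $U_\Gamma$.
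- **(R3)** The set where $U_\Gamma=\bot$ is closed. If $\Gamma$ is total, this set is empty and $U_\Gamma$ is $C^1$, that is, the restriction of a $C^1$ map on an open neighborhood.

A rule is *invariant* if $U_{\Gamma\circ_i\Delta}$ is always the map obtained by substituting $U_\Delta$ into the $i$-th argument of $U_\Gamma$. It is *weakly invariant* if this holds for unambiguous eliminations.

The PTP and BP updates act on distributions over tokens and over letters, respectively:

$$\mu(t)\propto\sum_{t_1,\dots,t_k}[\Gamma(t_1,\dots,t_k)=t]\prod_i\mu_i(t_i),\qquad t\ne\emptyset,\tag{1}$$

$$\mu(y)\propto\sum_{x}[y\in\Gamma(x)]\prod_i\mu_i(x_i).\tag{2}$$

Each returns $\bot$ when its right side vanishes identically. As in [3], SP for general CSPs means PTP.

**Lemma 1:** PTP is an invariant rule with $n(X)=2^{|X|}-2$. BP is a weakly invariant rule with $n(X)=|X|-1$.

*Proof:* The message spaces are simplices, and (R1)–(R3) are immediate. The set that $\Gamma\circ_i\Delta$ produces from given tokens is obtained by applying $\Delta$ and then $\Gamma$. It is empty if $\Delta$ produces the empty set. Hence the unnormalized maps in (1) compose correctly. Those in (2) do so when witnesses are unique. By multilinearity, intermediate normalization has no effect. ∎

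Below, each identity between updates is obtained by checking the corresponding identity between constraints and applying invariance.

**Lemma 2:** In a weakly invariant rule, (a) an input on which $\Gamma$ does not depend may be deleted without changing the output, and (b) an empty constraint always returns $\bot$.

*Proof:* (a) Replace the alphabet $X_i$ of that input by $\{\bullet\}$. Feeding in the function $X_i\to\{\bullet\}$ recovers $\Gamma$, while feeding in the token $\{\bullet\}$ deletes the input. Both supply the only point of $M(\{\bullet\})$.

(b) Every empty constraint arises by feeding the empty subset of $\{\bullet\}$ into another constraint, so it suffices to treat this subset. Suppose that it returns the point of $M(\{\bullet\})$. Feeding it into the projection $\{\bullet\}\times B\to B$ then gives the identity map of $M(B)$. But the composite constraint is empty, so its update is constant by (a). This contradicts (R1). ∎

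By (R1), derivatives of $C^1$ maps on message spaces do not depend on the chosen extension, and the chain rule holds. We also use the following *secant property* of a $C^1$ map $f$. If $a_j\ne b_j$ both tend to $a$ and $(a_j-b_j)/|a_j-b_j|\to\zeta$, then

$$\frac{f(a_j)-f(b_j)}{|a_j-b_j|}\to Df(a)\zeta.$$

In particular, $f$ is injective near $a$ if $Df(a)$ is injective.

## III. THE SIZE OF AN INVARIANT RULE

Fix an invariant rule. A token $t\subseteq X$ is a total constraint without inputs, so it defines a message $\delta_t$. We call $*=\delta_X$ the *joker*.

For $G\subseteq X_1\times\dots\times X_k$, let $W_G$ be the total constraint with $W_G(x)=\{1\}$ for $x\in G$ and $W_G(x)=B$ otherwise. Thus $W_G(t_1,\dots,t_k)$ is the warning $\{1\}$ exactly when $t_1\times\dots\times t_k\subseteq G$. Write $w_G$ for its update.

On the alphabet $B$, put

$$e=w_{\{1\}},\qquad I=e(M(B)),\qquad \mathbf 0=\delta_B,\qquad \mathbf 1=\delta_{\{1\}}.$$

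Since $e\circ w_G=w_G$, the map $e$ is a retraction onto $I$, and every $w_G$ takes values in $I$. Define operations on $M(B)$ by $\wedge=w_{\{(1,1)\}}$ and $\vee=w_{B^2\setminus\{(0,0)\}}$. They are commutative and associative, and

$$\lambda\wedge\mathbf 1=\lambda\vee\mathbf 0=e(\lambda),\qquad\lambda\wedge\mathbf 0=\mathbf 0,\qquad\lambda\vee\mathbf 1=\mathbf 1.\tag{3}$$

Let $S:B\times X\to X$ be given by $S(1,x)=\{x\}$ and $S(0,x)=X$. Write $\lambda\cdot m=U_S(\lambda,m)$. Then

$$\mathbf 1\cdot m=m,\qquad\mathbf 0\cdot m=*,\qquad(\lambda\wedge\lambda')\cdot m=\lambda\cdot(\lambda'\cdot m).\tag{4}$$

In particular $\mathbf 0\ne\mathbf 1$, since otherwise $M(B)$ would be a point.

Suppose that $G$ contains no *line* $X_1\times\{(x_2,\dots,x_k)\}$. Then

$$w_G(\lambda\cdot m_1,m_2,\dots,m_k)=\lambda\wedge w_G(m_1,\dots,m_k).\tag{5}$$

Indeed, the constraints behind both sides produce a warning from $(z,x)$ exactly when $z=1$ and $x\in G$.

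**Theorem 1:** Every invariant rule satisfies $n(X)\ge2^{|X|}-2$ for all $X$.

*Proof:* The matrix $E=De(\mathbf 0)$ is a projection. Let $r$ be its rank. The set $I$ is connected and has at least two points, so $\mathbf 0$ is not isolated in it. Any limiting secant direction of $I$ at $\mathbf 0$ is fixed by $E$. Hence $r\ge1$.

Let $A$ and $t$ range over the $2^{|X|}-2$ nonempty proper subsets of $X$, and put $\iota_t(\lambda)=\lambda\cdot\delta_t$. By (3) and (5), $w_A\circ\iota_t$ is $e$ if $t\subseteq A$ and is constant otherwise. Since $\iota_t(\mathbf 0)=*$,

$$Dw_A(*)\,D\iota_t(\mathbf 0)=[t\subseteq A]\,E.\tag{6}$$

The matrix $([t\subseteq A])$ is triangular with unit diagonal when the sets are ordered by size. So the block matrix (6) has rank $r(2^{|X|}-2)$. It factors through $\mathbb R^{n(X)}$, which proves the bound. ∎

Call $X$ *tight* if the maps $Dw_A(*)$, for $\emptyset\ne A\subsetneq X$, have no common nonzero kernel vector.

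**Lemma 3:** If $n(Z)=2^{|Z|}-2$ for some $Z$ with $|Z|\ge2$, then $r=1$ and every $X$ with $|X|\le|Z|$ is tight.

*Proof:* For $Z$, the rank of (6) is at most $n(Z)$. Hence $r=1$, the rank equals $n(Z)$, and $Z$ is tight.

Take a surjection $\pi:Z\to X$ and the constraint $J(x)=\pi^{-1}(x)$. Since $\pi\circ J$ is the identity, $DU_J(*)$ is injective. Also $U_J(*)=*$. For $A\subsetneq Z$ we have $w_A\circ U_J=w_{A'}$, where $A'=\{x:J(x)\subseteq A\}\ne X$, and $w_\emptyset$ is constant. So $DU_J(*)$ maps the common kernel for $X$ into that for $Z$, which is zero. ∎

## IV. THE REDUCTION OF A SMALLEST RULE TO SP

Two rules are *equivalent* on a class of alphabets if there are homeomorphisms between their message spaces that commute with all updates among those alphabets, including the value $\bot$. Equivalent rules have corresponding trajectories on every instance over those alphabets, for every schedule and initialization.

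**Theorem 2:** Suppose that an invariant rule has $n(Z)=2^Q-2$ for one alphabet $Z$ of size $Q\ge3$. Then it is equivalent to PTP on all alphabets of size less than $Q$. In particular, an invariant rule attaining the bound of Theorem 1 for all alphabets is equivalent to PTP on all alphabets.

We assume the hypothesis throughout this section and call $X$ *small* if $|X|<Q$. By Lemma 3, the range of $De(\mathbf 0)$ is a line $\mathbb R\xi$.

We first find the number that plays the role of a warning probability. For $\lambda\in I$, the map $g_\lambda(\nu)=\nu\wedge\lambda$ fixes $\mathbf 0$ and satisfies $e\circ g_\lambda=g_\lambda$. We may therefore define $\varphi(\lambda)\in\mathbb R$ by

$$Dg_\lambda(\mathbf 0)\,\xi=\varphi(\lambda)\,\xi.$$

The function $\varphi$ is continuous, with $\varphi(\mathbf 0)=0$ and $\varphi(\mathbf 1)=1$. By the chain rule, $\varphi(\lambda\wedge\lambda')=\varphi(\lambda)\varphi(\lambda')$.

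**Lemma 4:** $\varphi$ is a homeomorphism from $I$ onto $[0,1]$.

*Proof:* *Step 1: $I$ is an arc or a circle.* For $\lambda\in I$, the projection $De(\lambda)$ has rank one, because its trace is a continuous integer on the connected set $I$. Its range $\ell_\lambda$ contains every limiting secant direction of $I$ at $\lambda$. So any $C^1$ map whose derivative at $\lambda$ is nonzero on $\ell_\lambda$ is injective on a neighborhood of $\lambda$ in $I$.

Using a linear functional, identify a compact neighborhood of $\lambda$ in $I$ with a subset of $\mathbb R$. Within a short open interval around $\lambda$, no point of $I$ lies between two points missing from $I$. Otherwise the part of $I$ between them would be a proper nonempty open and closed subset. The missing points therefore form an open interval, possibly empty, on one side of $\lambda$. Thus $I$ is a compact connected one-dimensional manifold, possibly with boundary.

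*Step 2: $I$ is an arc with ends $\mathbf 0$ and $\mathbf 1$.* Suppose that $\mathbf 1$ is not an end. For $\lambda$ near $\mathbf 1$, the map $g_\lambda$ is uniformly close to the identity on $I$. By the intermediate value theorem it takes the value $\mathbf 1$. So all elements near $\mathbf 1$ are invertible in the monoid $(I,\wedge)$.

It follows that the invertible elements form an open set: if $\lambda\wedge\lambda'=\mathbf 1$ and $\nu$ is near $\lambda$, then $\nu\wedge\lambda'$ is invertible, and hence so is $\nu$. They also form a closed set, by compactness. Then $\mathbf 0$ is invertible, which is false. The same argument with $\vee$ shows that $\mathbf 0$ is an end. We order $I$ from $\mathbf 0$ to $\mathbf 1$.

*Step 3: the only idempotents of $(I,\wedge)$ are $\mathbf 0$ and $\mathbf 1$.* If $\epsilon\ne\mathbf 0$ is idempotent, then $g=g_\epsilon$ retracts $I$ onto a subarc $[\mathbf 0,\beta]$ with $\beta\ne\mathbf 0$. Secants within this subarc show that $Dg(\beta)$ is the identity on $\ell_\beta$. So $g$ is injective near $\beta$ in $I$. Since $g(g(\nu))=g(\nu)$, it fixes every $\nu\in I$ near $\beta$. Hence $\beta=\mathbf 1$, and $\epsilon=g(\mathbf 1)=\mathbf 1$.

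*Step 4: $\varphi$ is strictly increasing.* By Step 3, the squaring map $\nu\mapsto\nu\wedge\nu$ moves all interior points in the same direction. Its iterates therefore converge to the same end from every interior point. Take $\nu_0$ with $\varphi(\nu_0)=1/2$. Along its iterates $\varphi$ tends to $0$, so that end is $\mathbf 0$. Consequently $|\varphi(\nu)|<1$ for all $\nu\ne\mathbf 1$.

If $\lambda<\lambda'$, the intermediate value theorem gives $\lambda=\nu\wedge\lambda'$ with $\nu\ne\mathbf 1$. For any $\lambda'\ne\mathbf 0$ we may take $\lambda$ to be an iterate of $\nu_0$, which shows that $\varphi(\lambda')\ne0$. By connectedness, $\varphi>0$ on $I\setminus\{\mathbf 0\}$. Then $\lambda<\lambda'$ implies $\varphi(\lambda)=\varphi(\nu)\varphi(\lambda')<\varphi(\lambda')$. ∎

Call a $C^1$ map $f:M(X)\to I$ *homogeneous* if $f(\lambda\cdot m)=\lambda\wedge f(m)$ for all $\lambda\in M(B)$ and $m\in M(X)$.

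**Lemma 5:** Let $f_1,\dots,f_s$ be homogeneous maps whose derivatives at $*$ have no common nonzero kernel vector. Then:

(a) for every homogeneous $f$, the function $\varphi\circ f$ is a linear combination of the $\varphi\circ f_j$;

(b) the map $F=(f_1,\dots,f_s)$ is injective.

*Proof:* (a) We have $f(*)=\mathbf 0$ and $e\circ f=f$. So $Df(*)\zeta=\alpha_f(\zeta)\xi$ for some linear functional $\alpha_f$. Let $L(m)$ be the derivative of $\lambda\mapsto\lambda\cdot m$ at $\mathbf 0$ in the direction $\xi$. Differentiating the homogeneity identity gives

$$\alpha_f(L(m))=\varphi(f(m)).$$

The $\alpha_{f_j}$ span the dual space, and (a) follows.

(b) We first show that $m\mapsto\nu\cdot m$ is injective for $\nu\in I$ near $\mathbf 1$. Otherwise there are $\nu_j\to\mathbf 1$ and $m_j\ne m_j'$ with $\nu_j\cdot m_j=\nu_j\cdot m_j'$. Along a subsequence, $m_j$ and $m_j'$ converge, and their limits agree by (4). The derivative of $m\mapsto\mathbf 1\cdot m$ then annihilates a limiting secant direction. This is impossible, since that map is the identity.

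Fix such a $\nu\ne\mathbf 1$. Its $\wedge$-powers $\nu^j$ tend to $\mathbf 0$ by Lemma 4. If $F(m)=F(m')$, then $F(\nu^j\cdot m)=F(\nu^j\cdot m')$. Both arguments tend to $*$, near which $F$ is injective. So $\nu^j\cdot m=\nu^j\cdot m'$ for large $j$, and hence $m=m'$. ∎

We now define the relabeling. For tight $X$ and $m\in M(X)$, let $\Phi(m)$ be the unique real function on the tokens of $X$ such that

$$\sum_{\emptyset\ne t\subseteq A}\Phi(m)(t)=\varphi(w_A(m))\qquad\text{for all }A\subseteq X.\tag{7}$$

It exists by Möbius inversion, since $w_\emptyset\equiv\mathbf 0$. Its total mass is $1$, since $w_X\equiv\mathbf 1$. We do not yet know that it is nonnegative.

The map $\Phi$ is continuous, and $\Phi(\delta_t)$ is the unit mass at $t$. For $\lambda\in I$, $\Phi(\lambda)$ has mass $\varphi(\lambda)$ on $\{1\}$ and the rest on $B$.

By (5), the maps $w_A$ with $A\ne X$ are homogeneous, so Lemma 5 applies to them. Part (b) shows that $\Phi$ is injective. Part (a) shows that $\varphi\circ f$ is linear in $\Phi(m)$ for every homogeneous $f$. Evaluating at the $\delta_t$ gives

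$$\varphi(f(m))=\sum_t\Phi(m)(t)\,\varphi(f(\delta_t)).\tag{8}$$

**Lemma 6:** Let $X_1,\dots,X_k$ be small, and put $\mu_i=\Phi(m_i)$. For every $G$,

$$\varphi(w_G(m_1,\dots,m_k))=\sum_{t_1,\dots,t_k}[t_1\times\dots\times t_k\subseteq G]\prod_i\mu_i(t_i).\tag{9}$$

Hence, if $\Gamma$ is total with small input alphabets and a tight output alphabet, then $\Phi(U_\Gamma(m_1,\dots,m_k))$ equals the right side of (1).

*Proof:* The difficulty is that $G$ may contain lines, so (5) need not apply. We use the extra letter of $X_1^+$, which is tight. Define a total constraint $\Delta:X_2\times\dots\times X_k\to X_1^+$ and a set $H$ by

$$\Delta(y)=\{o\}\cup\{x:(x,y)\notin G\},\qquad H=\{(x',x)\in X_1^+\times X_1:x'\ne x\}.$$

Then $\Delta(y)\times\{x\}\subseteq H$ exactly when $(x,y)\in G$. Therefore

$$w_G(m_1,\dots,m_k)=w_H(m',m_1),\qquad\text{where } m'=U_\Delta(m_2,\dots,m_k).$$

The set $H$ contains no line $X_1^+\times\{x\}$, so $w_H(\cdot,m_1)$ is homogeneous. Also $w_H(\delta_s,m_1)=w_{X_1\setminus s}(m_1)$. By (8),

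$$\varphi(w_G(m_1,\dots,m_k))=\sum_s\Phi(m')(s)\,\varphi(w_{X_1\setminus s}(m_1)).$$

By (7), this is linear in $\mu_1$ when the other messages are fixed. The same holds in each argument. Expanding one argument at a time over the $\delta_t$ gives (9).

For total $\Gamma$ we have $w_A\circ U_\Gamma=w_G$ with $G=\{x:\Gamma(x)\subseteq A\}$. The last claim now follows from (7) and (9). ∎

The next lemma shows that negative weights cannot occur, because products of many copies of a message would amplify them.

**Lemma 7:** If $X$ is small, then $\Phi(m)$ is a probability distribution for every $m\in M(X)$.

*Proof:* Put $\mu=\Phi(m)$. Choose algebraically independent positive reals $a_x$, $x\in X$, and set $b(t)=\log\sum_{x\in t}a_x$. Distinct tokens give nonproportional linear forms in the $a_x$. By unique factorization of polynomials, the numbers $b(t)$ are linearly independent over $\mathbb Q$.

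Fix $k\ge1$ and $u\in\mathbb R$. Form a random set $G\subseteq X^k$ by including each point $x$ independently with probability $\exp(-a_{x_1}\cdots a_{x_k}\exp u)$. Put $\eta(u)=\exp(-\exp u)$. Averaging (9), with all inputs equal to $m$, shows that

$$h_k(u)=\sum_{t_1,\dots,t_k}\mu(t_1)\cdots\mu(t_k)\,\eta\big(u+b(t_1)+\dots+b(t_k)\big)$$

lies in $[0,1]$.

Let $\psi(u)=\eta(u)-\eta(u+1)$ and $d_k(u)=h_k(u)-h_k(u+1)$. The function $\psi$ is positive and is $O(\exp(-|u|))$. Hence

$$|d_k(u)|\le\min\{1,\ c\exp(ck-|u|)\}$$

for a constant $c$ independent of $k$, and so $\int|d_k|=O(k)$.

The Fourier transform of $d_k$ is $\hat\psi(\theta)\chi(\theta)^k$, where

$$\chi(\theta)=\sum_t\mu(t)\exp(i\theta b(t)).$$

Thus $|\chi(\theta)|\le1$ wherever $\hat\psi(\theta)\ne0$. Since $\hat\psi$ is real-analytic and $\hat\psi(0)>0$, its zeros are isolated. So $|\chi|\le1$ everywhere.

By Kronecker's theorem, the vector $(\exp(i\theta b(t)))_t$ is dense in the torus as $\theta$ ranges over $\mathbb R$. Therefore

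$$\sum_t|\mu(t)|=\sup_\theta|\chi(\theta)|\le1=\sum_t\mu(t),$$

which forces $\mu\ge0$. ∎

It remains to derive conditioning. Let $K:B\times Y\to Y$ be given by $K(0,y)=\{y\}$ and $K(1,y)=\emptyset$.

**Lemma 8:** For $\lambda\in I$, we have $U_K(\lambda,m)=m$ if $\lambda\ne\mathbf 1$, and $U_K(\mathbf 1,m)=\bot$.

*Proof:* Define $R:B\to\{\bullet\}$ by $R(0)=\{\bullet\}$ and $R(1)=\emptyset$. Let $N=\{\lambda\in I:U_R(\lambda)\ne\bot\}$. The constraint $K$ arises by feeding $R$ into the projection $\{\bullet\}\times Y\to Y$. So $U_K(\lambda,m)$ is $m$ for $\lambda\in N$ and $\bot$ otherwise.

The set $N$ is open in $I$ and contains $\mathbf 0$. It omits $\mathbf 1$ by Lemma 2(b). Applying $R$ to the output of the $\vee$ constraint is the same as applying $R$ to both of its inputs, so $N$ is closed under $\vee$. Since $B$ is small, (9) gives

$$1-\varphi(\lambda\vee\lambda')=(1-\varphi(\lambda))(1-\varphi(\lambda')).\tag{10}$$

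Hence every $\lambda\ne\mathbf 1$ is a $\vee$-power of elements arbitrarily near $\mathbf 0$, and so lies in $N$. ∎

*Proof of Theorem 2:* Let all alphabets of $\Gamma$ be small. Fix messages $m_1,\dots,m_k$ and a subset $A$ of the output alphabet. By Lemma 7, we may draw independent tokens $t_i$ with laws $\Phi(m_i)$. Put

$$u=\Pr\{\Gamma(t_1,\dots,t_k)=\emptyset\},\qquad v=\Pr\{\emptyset\ne\Gamma(t_1,\dots,t_k)\subseteq A\}.$$

Choose $\lambda,\lambda'\in I$ with $\varphi(\lambda)=u$ and $(1-u)\varphi(\lambda')=v$.

For a constraint $\Delta$ with output alphabet $B$, let $\Delta^+$ be the total constraint $x\mapsto\{o\}\cup\Delta(x)$ into $B^+$. This alphabet is tight because $Q\ge3$. Take $Y=B$ in $K$. By Lemma 6, the two messages

$$U_{(W_A\circ\Gamma)^+}(m_1,\dots,m_k)\qquad\text{and}\qquad U_{K^+}(\lambda,\lambda')$$

have the same image under $\Phi$. That image has masses $u$, $v$ and $1-u-v$ on $\{o\}$, $\{o,1\}$ and $B^+$. The two messages are therefore equal.

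Let $C:B^+\to B$ forbid $o$ and copy the other letters, so that $C\circ\Delta^+=\Delta$. Applying $U_C$ to both messages gives

$$w_A(U_\Gamma(m_1,\dots,m_k))=U_K(\lambda,\lambda').$$

Since $W_A$ is total, Lemma 8 shows that $U_\Gamma(m_1,\dots,m_k)=\bot$ exactly when $u=1$. Otherwise, $\Phi(U_\Gamma(m_1,\dots,m_k))$ gives total mass $v/(1-u)$ to the tokens contained in $A$. As $A$ is arbitrary, this is the PTP update (1).

Finally, let $\mu$ be any distribution on the tokens of a small alphabet $X$. Take a constraint with one Boolean input $z_t$ for each token $t$, allowing exactly the outputs in $\bigcup_{t:z_t=0}t$. Give input $z_t$ the message $\lambda_t\in I$ with $\varphi(\lambda_t)=1-\epsilon\mu(t)$.

By what we have proved, $\Phi$ maps the output to the law of a random union, conditioned on being nonempty. Each $t$ enters this union independently with probability $\epsilon\mu(t)$. As $\epsilon\to0$, this law tends to $\mu$. Since $\Phi(M(X))$ is compact, it contains $\mu$. Thus $\Phi$ is a continuous bijection from $M(X)$ onto the simplex, and hence a homeomorphism. ∎

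The main hypotheses cannot be dropped:

- Without invariance, BP is a smaller rule.
- Max-product, obtained by replacing the sum in (2) with a maximum, is invariant and uses $q-1$ parameters. It violates only differentiability.
- Deterministic token passing [3] is invariant, but its message spaces are discrete.
- Two copies of PTP run side by side, reporting $\bot$ when either does, form an invariant rule with $2(2^q-2)$ parameters.

## V. THE REDUCTION TO BP

The same method identifies the smallest weakly invariant rule.

**Theorem 3:** Every weakly invariant rule satisfies $n(X)\ge|X|-1$. If equality holds for all alphabets, then the rule is equivalent to BP.

*Proof:* All eliminations in this proof are unambiguous. Write $\delta_x$ for the message of the token $\{x\}$.

Now take $I=M(B)$, $e=\mathrm{id}$, $\mathbf 0=\delta_0$ and $\mathbf 1=\delta_1$. Let $\wedge$ and $\vee$ be the updates of the AND and OR functions. Fix $x_0\in X$ and put $*=\delta_{x_0}$. Let $\lambda\cdot m$ be the update of the function sending $(1,x)$ to $x$ and $(0,x)$ to $x_0$. The operations are commutative and associative, and (3) and (4) hold. As before, $\mathbf 0\ne\mathbf 1$.

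Let $v_A$ be the update of the indicator function of $A\subseteq X$. It is homogeneous if $x_0\notin A$. For $x,y\ne x_0$, the map $\lambda\mapsto v_{\{x\}}(\lambda\cdot\delta_y)$ is the identity if $x=y$ and is constant otherwise. Differentiating at $\mathbf 0$, as in (6), gives

$$n(X)\ge(|X|-1)\,n(B)\ge|X|-1.$$

Assume equality for all $X$. Then $De(\mathbf 0)$ has rank one, and the maps $Dv_{\{x\}}(*)$, $x\ne x_0$, have no common nonzero kernel vector. Lemmas 4 and 5 used only the properties just listed, so they apply.

Put $\Phi(m)(x)=\varphi(v_{\{x\}}(m))\ge0$. This map is continuous and injective. For $A\ne X$, choose $x_0\notin A$. Lemma 5(a), evaluated at the $\delta_x$, gives

$$\varphi(v_A(m))=\sum_{x\in A}\Phi(m)(x).$$

Embedding $X$ in $X^+$ extends this to $A=X$, so $\Phi(m)$ is a probability distribution.

The indicator of a tuple is the AND of the indicators of its entries. So the function that forms a tuple from its inputs acts on $\Phi$-images by taking the product distribution. With the last display, this shows that every function is updated according to (2). Every distribution is the law of a function of independent biased bits, so $\Phi$ is onto the simplex and is a homeomorphism. Equation (10) also holds, and the proof of Lemma 8 applies unchanged.

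Now let $\Gamma\subseteq P=X_1\times\dots\times X_k\times Y$ be arbitrary. The message of the token $Y$ is fixed by all permutations of $Y$, so its $\Phi$-image is uniform. Let $p\in M(P)$ be the tuple formed from $m_1,\dots,m_k$ and this message. Let $C:P\to Y$ output $y$ on $(x,y)\in\Gamma$ and allow nothing elsewhere. Then $U_\Gamma(m_1,\dots,m_k)=U_C(p)$.

If $\Gamma=P$, then $C$ is a function. If $\Gamma=\emptyset$, Lemma 2(b) applies. Otherwise, regard $\Gamma$ and $P\setminus\Gamma$ as alphabets. Let $p_0$ and $p_1$ represent the conditional laws of $\Phi(p)$ on them, choosing arbitrarily for a null event. Choose $\lambda$ with $\varphi(\lambda)=\Phi(p)(P\setminus\Gamma)$.

By injectivity of $\Phi$, the message $p$ is the update at $(\lambda,p_0,p_1)$ of the selection function $(z,a_0,a_1)\mapsto a_z$. Composing this function with $C$ gives

$$U_C(p)=U_K(\lambda,U_\pi(p_0)),$$

where $\pi:\Gamma\to Y$ is the projection. By Lemma 8, this is $\bot$ if $\Phi(p)(\Gamma)=0$. Otherwise its $\Phi$-image is the $Y$-marginal of $\Phi(p)$ conditioned on $\Gamma$, which is (2). ∎

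## VI. CONCLUSION

Among rules satisfying (R1)–(R3), SP and BP solve the same minimization problem under two notions of invariance. BP is the smallest rule that is unaffected by auxiliary variables with a unique witness. SP is the smallest rule that is unaffected by auxiliary variables with any number of witnesses. The joker also has a definite role: it is the point at which differentiation turns an arbitrary message into a function on the power set.

Our results concern rules defined for all constraints. A rule designed for one family can be much smaller, as SP for $q$-coloring is. Theorem 2 also spends one extra letter, and we do not know whether its conclusion extends to alphabets of size exactly $Q$. Two further questions remain. Which families of constraints already force SP? And can the invariant rules that are not minimal be classified?
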